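# A classification of Markov decision processes by the number of Gaussians their returns need

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional reinforcement learning with Gaussian mixtures begins with the choice of a number $K$ of components. We ask which features of a given task determine how large $K$ must be. For finite Markov decision processes with Gaussian-mixture rewards, the answer can be read from the transition graph and its reward labels. Let $L=\log(1/\varepsilon)$, where $\varepsilon$ is the target accuracy. If cycling within a strongly connected class makes the accumulated variance random, the required $K$ has order $L$. If it makes only the accumulated mean random, the order is $L/\log L$, except in one configuration where we obtain two bounds that do not match. If it does neither, an infinite hierarchy appears: the order is $L^{1-2^{-d}}$, where $d$ is the largest number of irreversible changes of reward regime along a trajectory. The lower bounds hold for each individual task, against mixtures with arbitrary weights, means and variances. They rest on new localization inequalities for signed Gaussian mixtures with a growing number of components.

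## 1 Introduction

Distributional reinforcement learning (DRL) estimates the law of the discounted return, and must store this law with finitely many parameters (Bellemare et al., 2023). Gaussian mixtures (GM) are one way to do so (Choi et al., 2019). Antonetti et al. (2025) study the metrics under which such mixtures can be learned. Their analysis of dynamic programming assumes that the rewards are themselves GM. A Bellman update then maps mixtures to larger mixtures, and a projection reduces them to $K$ components.

Whatever the metric or projection, accuracy is limited by how well $K$ Gaussians can describe the true return. We study how this limit depends on the task. Consider a corridor of $d$ rooms, each paying a Gaussian reward with its own mean, in which the agent moves on at random times and finally stops. We show that the best error with $K$ components is $\exp(-\Theta(K^2))$ for one room, $\exp(-\Theta(K^{4/3}))$ for two, and $\exp(-\Theta(K^{8/7}))$ for three. These are cases of a general classification. Our contributions are the following.

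- We attach to each task a type and a depth, computed from its graph and reward parameters. They determine the order of the required number of components, except in one configuration (Theorem 1). The exception never occurs for irreducible chains or for tasks with a common noise variance.
- We prove the lower bounds for every task of a given type and every small $\varepsilon$, with no restriction on the approximating mixture.
- We show that if a signed combination of Gaussians is exponentially small, then so is the part whose parameters lie in a suitable rectangle, and we give a companion result for strips (Theorems 2 and 3). No separation or bound on the parameters is assumed, and the number of components may grow.

## 2 Distributional RL with Gaussian-mixture rewards

### 2.1 The return as a mixture

Fix a finite Markov decision process with state space $\mathcal X$, a policy $\pi$ and a discount $\gamma\in(0,1)$. Listing the possible actions, next states and reward components gives a finite directed multigraph. An edge $e:x\to x'$ has probability $p_e>0$ and pays an independent reward with law $\mathcal N(r_e,s_e)$. A *terminal* state has a single outgoing edge, a loop with $r_e=s_e=0$. All other edges have variance $s_e>0$. State-action returns are covered by treating pairs as states.

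Let $\Gamma=\mathrm{diag}(\gamma,\gamma^2)$ and $S_e\theta=(r_e,s_e)+\Gamma\theta$. For a walk $w=e_1\cdots e_t$, put $S_w=S_{e_1}\circ\cdots\circ S_{e_t}$ and $p_w=\prod_j p_{e_j}$. Given the trajectory, the return is Gaussian, with mean and variance

$$\Theta=\sum_{t\ge0}\Gamma^t(r_{e_{t+1}},s_{e_{t+1}}).$$

Let $\nu_x$ be the law of $\Theta$ starting from $x$. For a measure $g$ on $\mathbb R\times[0,\infty)$, write $\mathcal Gg=\int\mathcal N(m,v)\,dg(m,v)$. The return law is $\eta^\pi(x)=\mathcal G\nu_x$, and the $\ell$-step Bellman equation reads

$$\nu_x=\sum_{w:x\to x',\ |w|=\ell}p_w\,(S_w)_\#\nu_{x'}.\tag{1}$$

Let $D$ be the Kolmogorov, Cramér, 1-Wasserstein or total variation distance. Each is convex, and none increases when both mixing measures are pushed forward by $S_w$.

**Definition 1.** *$K(\varepsilon)$ is the least $K$ such that, for every state $x$, some probability measure $g_x$ with at most $K$ atoms satisfies $D(\mathcal Gg_x,\eta^\pi(x))\le\varepsilon$.*

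Throughout, $L=\log(1/\varepsilon)$ is large. Implied constants may depend on the task but not on $L$.

### 2.2 Classes, jumps and depth

A *class* is a strongly connected component that contains a cycle. On a class, consider the two linear systems

$$m(x)=r_e+\gamma\,m(x'),\qquad v(x)=s_e+\gamma^2v(x'),$$

each with one equation per edge $e:x\to x'$ inside the class. Each system has at most one solution.

**Definition 2.** *A class is rigid if both systems are solvable. It is a location class if only the system for $v$ is solvable. It is a scale class if the system for $v$ is not solvable.*

A *link* is a walk $w:x\to x'$ between two different classes whose intermediate states lie in no class. With $\theta(x)=(m(x),v(x))$, put $\Delta(w)=S_w\theta(x')-\theta(x)$, in each coordinate where this is defined.

**Definition 3.** *If all classes are rigid, a jump is a link with $\Delta(w)\ne0$, and the depth $d$ is the largest number of jumps on a walk. If there is a location class but no scale class, a jump is a link for which the variance coordinate of $\Delta(w)$ is nonzero, and $d$ is the largest number of jumps on a walk that ends in a location class.*

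Suppose all classes are rigid and the trajectory starts at a state $x$ of a class. Follow $S_{e_1\cdots e_t}\theta(x_t)$ at the times when $x_t$ lies in a class. An edge inside a class leaves this point unchanged, and a link $w$ begun at time $\tau$ adds $\Gamma^\tau\Delta(w)$. Hence, if the jumps $w_1,w_2,\dots$ begin at times $\tau_1<\tau_2<\cdots$,

$$\Theta=\theta(x)+\sum_l\Gamma^{\tau_l}\Delta(w_l).\tag{2}$$

With location classes but no scale class, (2) still holds in the variance coordinate.

### 2.3 Main result

**Theorem 1.** *For each of the four distances, as $\varepsilon\to0$:*

1. *If all classes are rigid, then $K(\varepsilon)\asymp L^{1-2^{-d}}$.*
2. *If there is a location class but no scale class, then $L/\log L\lesssim K(\varepsilon)\lesssim L/(\log L)^{2^{-d}}$. In particular, $K(\varepsilon)\asymp L/\log L$ when $d=0$.*
3. *If there is a scale class, then $K(\varepsilon)\asymp L$.*

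The order is left undetermined only in case 2 with $d\ge1$. An irreducible chain has no links. If all nonterminal reward components share one variance, the variance can jump only at termination. Both families are therefore classified completely. The orders do not depend on the values of the positive transition probabilities. Table 1 gives examples, and the proofs are in the Appendix.

Table 1: Examples. In the corridor, room $j$ pays $\mathcal N(j,1)$ and is left with probability $1/2$ per step. The last room leads to a terminal state.

| Task | $K(\varepsilon)$ | Best error with $K$ components |
|---|---|---|
| Corridor with $d\ge1$ rooms | $L^{1-2^{-d}}$ | $\exp(-\Theta(K^{2^d/(2^d-1)}))$ |
| One state, reward $\frac12\mathcal N(-1,1)+\frac12\mathcal N(1,1)$ | $L/\log L$ | $\exp(-\Theta(K\log K))$ |
| One state, reward $\frac12\mathcal N(0,1)+\frac12\mathcal N(0,2)$ | $L$ | $\exp(-\Theta(K))$ |

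The Bellman operator is a $\sqrt\gamma$-contraction in the supremum Cramér distance (Bellemare et al., 2023). The Bellman residual therefore lies between $1-\sqrt\gamma$ and $1+\sqrt\gamma$ times the error. So the last column also describes the smallest Cramér residual that a $K$-component critic can reach.

## 3 Related work

Approximation guarantees in DRL are usually polynomial in the size of the representation. Gerstenberg et al. (2024) treat finitely supported approximations under general rewards. Bringas Miranda et al. (2026) obtain a Wasserstein error $O(1/K)$ from $K$ moments, with further polynomial bounds for smooth log-densities. For regular return densities, Cai et al. (2026) obtain Cramér errors $\Theta(1/K)$ with categorical atoms and $O(1/K^2)$ with uniform bins.

Approximating Gaussian mixtures by moment matching is classical (Ghosal & van der Vaart, 2001; Wu & Verdú, 2010), and Lemma 1 is a variant of it. The closest result to ours is due to Ma et al. (2024). They prove that the worst-case number of components has order $L/\log L$ for compactly supported location mixtures and order $L$ for sub-Gaussian ones. Their approximants have one prescribed variance, which makes a trigonometric moment matrix have low rank. That argument is lost when variances are free, and one of their hard instances, a Gaussian mixing law, then needs a single component. Theorem 1 allows free variances and applies to each task separately. To our knowledge, the orders $L^{1-2^{-d}}$ have not been identified before.

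Lemma 2 is the heat-flow count of sign changes used by Kalai et al. (2010). Nguyen et al. (2026) prove inverse inequalities for location-scale mixtures, including bounds on the mass near separated atoms, for a fixed number of components and bounded parameters. We need the number of components to grow as fast as $L$. The word count in Appendix A.8 is a standard forbidden-word argument; compare Miller (2012).

## 4 Upper bounds by local quadrature

Let $D_*$ be the sum of the total variation and 1-Wasserstein distances. A concentrated mixing measure needs few components.

**Lemma 1.** *Fix $A\ge1$ and let $1\le t\le L$. Let $\nu$ be a probability measure on $[-A,A]\times[1/A,A]$ whose support has width at most $A\gamma^t\sqrt L$ in the mean and $A\gamma^{2t}$ in the variance. Then $D_*(\mathcal G\nu,\mathcal Gg)\le e^{-L}$ for some probability measure $g$ with $O(L/t)$ atoms.*

The lemma explains the hierarchy. Suppose depth $d-1$ costs $K_{d-1}$ components. Treating each of the first $t$ possible times of the first jump separately costs $O(tK_{d-1})$. By (2), all remaining trajectories together cost $O(L/t)$. The best $t$ gives $K_d=O(\sqrt{LK_{d-1}})$.

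## 5 Cutting a small signed mixture

Close densities need not have close parameters, because narrow Gaussians can imitate a wide one. This section limits such cancellation.

**Definition 4.** *A signed mixture is a finite sum $h=\sum_kc_k\delta_{(m_k,v_k)}$ with $v_k\ge0$ and $\sum_k|c_k|\le2$. Writing $\varphi_t$ for the density of $\mathcal N(0,t)$, put*

$$\sigma_z(y)=\sum_{v_k>z}c_k\,\varphi_{v_k-z}(y-m_k),\qquad\|h\|=\sup_y|\sigma_{-1}(y)|.$$

Since $\int|\varphi_1'|<1$, the norm $\|g-g'\|$ is at most the Kolmogorov distance between $\mathcal Gg$ and $\mathcal Gg'$. As the level $z$ decreases, $\sigma_z$ follows the heat equation, with a point source at each atom. For $z<z'$,

$$\sum_{z<v_k\le z'}c_k\,\varphi_{v_k-z}(\cdot-m_k)=\sigma_z-\sigma_{z'}*\varphi_{z'-z}.\tag{3}$$

**Lemma 2.** *Let $\psi$ be measurable, bounded in absolute value by a polynomial, with at most $q$ sign changes. If $0<t_k\le r$, then $\psi*\varphi_r+\sum_{k=1}^nb_k\varphi_{t_k}(\cdot-m_k)$ has at most $q+2n$ sign changes.*

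By convex duality, this count carries smallness backwards through the sources.

**Lemma 3.** *There is an absolute constant $\lambda_0>0$ with the following property. Let $0<\lambda\le\lambda_0$, let $r>0$, let $N\ge2$ be an integer, and let $W=[y_0-\sqrt{rN},\,y_0+\sqrt{rN}]$. Suppose that at most $N$ atoms have $v_k\in(z-r,\,z+\lambda^{-2}r]$, and that $\sqrt r\,|\sigma_{z-r}|\le\lambda^N$ on at least half of $W$ in measure. Then:*

*(a) $\sqrt r\,|\sigma_z|\le\lambda^{N/2}$ on $W$, outside a set of measure at most $\lambda^{1/21}\sqrt{rN}$.*

*(b) If no $v_k$ lies in $(z,\,z+\lambda^{1/21}r)$, then $\sqrt r\,|\sigma_z(y_0)|\le\lambda^{N/100}$.*

Applying the lemma at a single scale gives the first localization result.

**Theorem 2.** *Fix $A\ge1$ and let $L$ be large. Let $h$ be a signed mixture with $\|h\|\le e^{-L}$ and at most $n$ atoms, where $2\le n\le L/(1000\log L)$. Every axis-parallel rectangle $B\subset[-A,A]\times[-1/4,A]$ can be enlarged by at most $e^{-L/(1000n)}$ on each side to a rectangle $B'$ with*

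$$|h(B')|\le e^{-L/1000}\qquad\text{and}\qquad\big\|h|_{B'}\big\|\le e^{-L/1000}.$$

Iterating over scales allows a number of atoms proportional to $L$.

**Theorem 3.** *Fix $A\ge1$ and $s\in(0,1]$. There is $c>0$ such that the following holds for large $L$. Let $h$ be a signed mixture with $\|h\|\le e^{-L}$ and at most $L$ atoms. Call $z\in[-1/2,A]$ regular if*

$$\#\{k:|v_k-z|\le t\}\le cLt^s\quad\text{for all }t>0.$$

*If $z<z'$ are regular, then $|h(\mathbb R\times(z,z'])|\le e^{-L^{1/3}}$.*

## 6 Lower bounds

Each lower bound exhibits many regions of the parameter plane that must contain an atom of any accurate approximant $g$.

When all classes are rigid, we compare $g$ with the approximant built for the upper bound. Theorem 2 separates their difference according to the time of the first jump. Most pieces have far fewer atoms, so they can be cut again at a much finer resolution. After $d$ rounds we obtain the required number of rectangles.

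For location and scale classes, we compare $g$ with its own Bellman update. Two cycles with different fixed points copy the mass of $g$ into two separate regions, and Theorem 2 or 3 forces $g$ to have mass in both. Repeating this produces more regions than $g$ has atoms.

## 7 Conclusion

The number of Gaussians that a task needs is governed by the rewards along its cycles and by its irreversible changes of regime. With rigid classes, each additional change takes the square root of the ratio $L/K$. We expect the same rule in case 2 of Theorem 1, but for $d\ge1$ we have proved only that this many components suffice. The results are asymptotic for a fixed task. The dependence of the constants on the horizon and the case of vector rewards remain to be studied.

## A Proofs of main results

Terminal states are represented exactly. At any other state, $\nu_x$ has compact support in $\mathbb R\times(0,\infty)$, so the return has a bounded density. If an approximant has Kolmogorov error $\delta$, the two distribution functions then differ by at least $\delta/2$ on an interval of length $\gtrsim\delta$. All four errors are therefore $\gtrsim\delta^2$. Conversely, all four are at most $\sqrt{D_*}$ when $D_*\le1$.

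Multiplying $L$ by a constant does not change the orders in Theorem 1. So we prove upper bounds for $D_*$ and lower bounds for the Kolmogorov distance. Below, $Z$ is standard normal, and we use $\mathbb E|Z|^N\le N^{N/2}$.

### A.1 Proof of Lemma 1

Let $(M,V)\sim\nu$ be independent of $Z$, and let $m_0,v_0$ be the smallest mean and variance in the support. Then $\mathcal G\nu$ is the law of $Y=M-m_0+\sqrt{V-v_0}\,Z$ convolved with $\mathcal N(m_0,v_0)$.

Put $k=\lceil C_1L/t\rceil$ with $C_1\ge3$. Gauss quadrature gives a variable $Y'$ with at most $k$ values, with the same moments as $Y$ up to order $2k-1$, and with $\mathbb EY'^{2k}\le\mathbb EY^{2k}$. Let $g$ be the law of $(m_0+Y',v_0)$. By Taylor's formula, the characteristic functions of $Y$ and $Y'$ differ at $\xi$ by at most $2(b|\xi|)^{2k}$, where

$$b=\frac{e\,(\mathbb EY^{2k})^{1/(2k)}}{2k}\le\frac{eA\gamma^t(\sqrt L+\sqrt{2k})}{2k}.$$

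Let $\xi_0=\sqrt{8AL}$. Then $b\xi_0\le C(A)\,t\gamma^t/\sqrt{C_1}$. For large $C_1$ this is at most $\gamma^{t/2}$, and $(b\xi_0)^{2k}\le e^{-2L}$. For $|\xi|\ge\xi_0$ we have $e^{-v_0\xi^2/4}\le e^{-2L}$.

Hence the difference $f$ of the densities of $\mathcal G\nu$ and $\mathcal Gg$ satisfies $|\hat f(\xi)|\le2e^{-2L}e^{-v_0\xi^2/4}$ everywhere, and $\|f\|_2\lesssim e^{-2L}$. Both laws have the same bounded fourth moment. For $\rho\ge1$, it follows that

$$D_*\le\int(1+|y|)\,|f(y)|\,dy\lesssim\rho^{3/2}e^{-2L}+\rho^{-3}.$$

Taking $\rho=e^{4L/9}$ gives $O(e^{-4L/3})$. □

### A.2 Proof of the upper bounds in Theorem 1

Lemma 1 with $t=1$ gives $K(\varepsilon)=O(L)$ for every task.

In cases 1 and 2, it suffices to treat nonterminal states that lie in a class. For a state outside the classes, $\nu_x$ is a fixed finite mixture of images of measures at class states. Put $H=L$ in case 1, and $H=\lfloor c\log L\rfloor$ with $c$ small in case 2. Define

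$$T_l=H^{2^{l-1-d}}\quad(1\le l\le d+1),\qquad\text{so that}\qquad T_1\cdots T_i=T_{i+1}/T_1,\quad T_{d+1}=H.$$

**Trajectories with at most $d$ jumps begun before time $H$.** In case 1 these are all the trajectories. Give missing jumps the time $\infty$. Let $i\le d$ be the largest index such that $\tau_l<T_l$ for all $l\le i$. Then $\tau_{i+1}\ge T_{i+1}$.

Group the trajectories by $i$ and by the times and identities of their first $i$ jumps. There are $O(T_{i+1}/T_1)$ groups with a given $i$. By (2), the variance coordinate of $\Theta$ varies by $O(\gamma^{2T_{i+1}})$ within a group. The mean varies by $O(\gamma^{T_{i+1}})$ in case 1, and by $O(1)\le O(\gamma^H\sqrt L)$ in case 2.

Lemma 1 approximates the conditional law of each group with $O(L/T_{i+1})$ atoms. By convexity, the error remains at most $e^{-L}$. The total number of atoms is $O(L/T_1)=O(L/H^{2^{-d}})$.

This proves case 1. In that case a group with $i=d$ is a single point, which we keep unchanged. Denote the resulting approximant by $g^*$.

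**The other trajectories in case 2.** A link has length at most $|\mathcal X|$. By the definition of $d$, these trajectories can no longer reach a location class after time $H+|\mathcal X|$. Condition on the walk up to that time, and apply case 1 to the states that are still reachable. With $E$ the number of edges, this costs $O(E^HL^{1-2^{-|\mathcal X|}})$ atoms. For small $c$, this is $O(L/\log L)$. □

### A.3 Proof of Lemma 2

Convolution with a Gaussian does not increase the number of sign changes (Karlin, 1968). This is the case $n=0$.

For $n\ge1$, let $t_1$ be the largest $t_k$. Add to $\psi*\varphi_{r-t_1}$ a box function of integral $b_1$ centred at $m_1$. A narrow enough box dominates on its support, so it adds at most two sign changes. Apply the induction hypothesis to this function, with $r=t_1$ and the other $n-1$ terms. Finally let the width of the box tend to zero. A pointwise limit preserves an upper bound on the number of sign changes. □

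### A.4 Proof of Lemma 3

Constants in this proof are absolute. We use two facts.

**(R)** If a real polynomial of degree at most $N$ is bounded by $\delta$ on a subset of $[-2,2]$ of measure $\alpha$, then the absolute values of its coefficients sum to at most $(C/\alpha)^N\delta$. This is a form of the Remez inequality (Borwein & Erdélyi, 1995).

**(T)** Consider a Gaussian combination of total absolute weight at most 2, with all variances at least $t$. It differs from its Taylor polynomial of degree $N-1$ at $0$ by at most $t^{-1/2}(e|y|/\sqrt{tN})^N$. Indeed, Fourier inversion gives $|\varphi_t^{(N)}|\le(2\pi t)^{-1/2}(N/t)^{N/2}$.

By translation and scaling, assume $y_0=0$ and $r=1$.

**Removing the wide components.** In $\sigma_z$, replace the sum of the terms with $v_k>z+\lambda^{-2}$ by its Taylor polynomial of degree $N-1$, and call the result $\psi$. By (T),

$$|\sigma_z(y)-\psi(y)|\le(e\lambda|y|/\sqrt N)^N.\tag{4}$$

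Every polynomial is the convolution of $\varphi_{\lambda^{-2}}$ with a polynomial of the same degree. Two applications of Lemma 2 therefore show that every function

$$F=(\chi\psi)*\varphi_1+\sum_{z-1<v_k\le z}b_k\,\varphi_{v_k-z+1}(\cdot-m_k)\tag{5}$$

has at most $3N-1$ sign changes. Here $\chi\ge0$ is any bounded measurable function, and the $b_k$ are any real numbers.

**A test function.** Put $\beta=1/(4\sqrt N)$. By averaging over $y^*$, some progression $y^*+i\beta$, $0\le i<8N$, in $W$ contains $4N$ points $y_1<\dots<y_{4N}$ at which $|\sigma_{z-1}|\le\lambda^N$.

The vectors $(F(y_j))_j$, with $F$ as in (5), form a convex cone. It omits the alternating sign vector, so it lies in a closed half-space. There are thus numbers $a_j$ with $\sum|a_j|=1$ and $\sum a_jF(y_j)\ge0$ for all such $F$.

Put $u=\sum a_j\varphi_1(\cdot-y_j)$. Since the $b_k$ are arbitrary, this functional annihilates each source term in (5). Since $\chi\ge0$ is arbitrary, $u\psi\ge0$ almost everywhere. The first property gives

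$$\Big|\int u\,\sigma_z\Big|=\Big|\sum_ja_j\sigma_{z-1}(y_j)\Big|\le\lambda^N.$$

By (4) and $\mathbb E|y_j+Z|^N\le(2\sqrt N)^N$, we have $\int|u|\,|\sigma_z-\psi|\le(2e\lambda)^N$. The second property now gives

$$\int|u\,\sigma_z|\le\lambda^N+2(2e\lambda)^N\le(12\lambda)^N.\tag{6}$$

**Proof of (a).** We can write $u(y)=\varphi_1(y)e^{y^*y}Q(e^{\beta y})$. The polynomial $Q$ has degree below $8N$, and its coefficients $a_je^{-y_j^2/2}$ have absolute sum at least $e^{-N/2}$. On $W$, the prefactor is at least $e^{-2N}$. The map $y\mapsto e^{\beta y}$ sends $W$ into $[0,2]$, with derivative at least $1/(6\sqrt N)$.

Suppose $|u|\le\lambda^{2N/5}$ on a subset of $W$ of measure $\alpha\sqrt N$. Then (R) gives $1\le(C/\alpha)^{8N}\lambda^{2N/5}$, so $\alpha\le C\lambda^{1/20}$. By (6), the set where both $|u|>\lambda^{2N/5}$ and $|\sigma_z|>\lambda^{N/2}$ has measure at most $(12\lambda^{1/10})^N$. For small $\lambda_0$, the two measures sum to at most $\lambda^{1/21}\sqrt N$.

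**Proof of (b).** Put $\kappa=\lambda^{1/21}$. All variances in $\sigma_z$ are at least $\kappa$. On $|y|\le\kappa\sqrt N$, (T) shows that $\sigma_z$ is within $\kappa^{-1/2}(e\sqrt\kappa)^N\le(e\kappa^{1/4})^N$ of its Taylor polynomial. By (a), that polynomial is bounded by $\lambda^{N/2}+(e\kappa^{1/4})^N$ on half of this interval. After rescaling, (R) gives

$$|\sigma_z(0)|\le(C\lambda^{1/84})^N\le\lambda^{N/100}.\qquad\square$$

### A.5 Proof of Theorem 2

Put $\lambda=e^{-L/(2n)}$ and $\kappa=\lambda^{1/21}$, so that $\kappa\le L^{-23}$. Call $z\in[-1/2,A+1]$ *clear* if no $v_k$ lies in $(z,z+(A+2)\kappa)$. At a clear level, Lemma 3(b) applies with $N=n$, $r=z+1$ and any $y_0$. It gives $\sup|\sigma_z|\le\sqrt2\,e^{-L/200}$.

The levels that are not clear have total measure at most $n(A+2)\kappa<\sqrt\kappa$. We can therefore choose clear levels $z_0<\dots<z_I$, with consecutive gaps at most $2\sqrt\kappa$, such that $(z_0,z_I]$ contains the variance range of $B$ and exceeds it by at most $2\sqrt\kappa$ at each end.

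Since $2n\kappa^{1/8}<\kappa^{1/16}$, we can enlarge the mean range by at most $\kappa^{1/16}$ at each end, to an interval $[a,b]$ whose endpoints are at distance at least $\kappa^{1/8}$ from every $m_k$. Put $B'=[a,b]\times(z_0,z_I]$. The enlargement is at most $\kappa^{1/16}\le e^{-L/(1000n)}$.

For one slab $(z_{i-1},z_i]$, the sum (3) is bounded by $3e^{-L/200}$. Its Gaussians have variance at most $2\sqrt\kappa$. A Gaussian centred in $[a,b]$ has mass at most $2\exp(-\kappa^{-1/4}/4)\le e^{-L}$ outside that interval. One centred outside has at most the same mass inside. Hence the terms with $m_k\in[a,b]$ sum to a function of $L^1$ norm at most

$$3(b-a)e^{-L/200}+2e^{-L}.$$

The integral of this function is the slab's contribution to $h(B')$. Its convolution with $\varphi_{z_{i-1}+1}$, a density bounded by 1, is the slab's contribution to the function defining $\|h|_{B'}\|$. Summing over the at most $n$ nonempty slabs proves both bounds. □

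### A.6 Proof of Theorem 3

Put $\rho=4^{-1/s}$, and fix $\lambda\le\lambda_0$ with $\lambda^{1/21}\le\sqrt{\rho/2}$. Let $J$ be the largest integer with $\lambda^{4^J}\ge e^{-L/2}$, so that $4^J\asymp L$. Given a regular level $z$, define for $0\le j\le J$

$$N_j=2^{2J-j},\qquad r_j=\rho^jr_0,\qquad z_0=-1,\qquad z_{j+1}=z_j+r_j.$$

Choose $r_0$ so that $z_{J+1}=z$. Then $3/8\le r_0\le A+1$.

The interval $(z_j,\,z_{j+1}+\lambda^{-2}r_j]$ lies within distance $\lambda^{-2}r_j$ of $z$. For small $c$, regularity bounds its number of atoms by

$$cL\big(\lambda^{-2}(A+1)\big)^s4^{-j}<4^{J-j}\le N_j.$$

In particular, it contains no atom when $j=J$.

Fix $y_0$. We claim that for each $j\le J$, the bound $\sqrt{r_j}\,|\sigma_{z_j}|\le\lambda^{N_j}$ holds on at least half of the interval of radius $\sqrt{r_jN_j}$ about $y_0$. For $j=0$, this follows from $\|h\|\le e^{-L}$. Lemma 3(a) passes from $j$ to $j+1$, because $N_{j+1}=N_j/2$ and $\lambda^{1/21}\sqrt{r_jN_j}\le\sqrt{r_{j+1}N_{j+1}}$.

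At $j=J$, Lemma 3(b) gives

$$|\sigma_z(y_0)|\le r_J^{-1/2}\lambda^{2^J/100}\le e^{-c'\sqrt L},$$

since $r_J\ge L^{-O(1)}$. The same holds at $z'$, so the sum (3) is bounded by $2e^{-c'\sqrt L}$.

The integral of (3) is $h(\mathbb R\times(z,z'])$. The intervals of radius $L$ about the means have total length at most $2L^2$. Their complement contributes at most $4e^{-L^2/(2A+2)}$. The integral is therefore at most $e^{-L^{1/3}}$ in absolute value for large $L$. □

### A.7 Proof of the lower bound in case 1

Assume $d\ge1$. Fix a walk with jumps $w_1,\dots,w_d$, starting at the initial state $x$ of $w_1$. Take $T_l$ and $g^*$ from A.2. Let $g$ have Kolmogorov error at most $e^{-L}$ at $x$. We may assume that $g$ has at most $L/T_1$ atoms. Then $h=g^*-g$ has $O(L/T_1)$ atoms, and $\|h\|\le2e^{-L}$.

Call $\tau=(\tau_1,\dots,\tau_i)$ *admissible* if $\tau_l<T_l$ for each $l$, and some walk from $x$ has exactly the jumps $w_1,\dots,w_i$, begun at these times. Put

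$$\theta_\tau=\theta(x)+\sum_{l\le i}\Gamma^{\tau_l}\Delta(w_l).$$

These points lie in a fixed bounded part of $\mathbb R\times[0,\infty)$. We may insert cycles before $w_{i+1}$. Thus the attainable values of $\tau_{i+1}$ include an arithmetic progression with bounded difference, starting at $\tau_i+O(1)$, where $\tau_0=0$.

**Claim.** For $0\le i\le d$, there are $\gtrsim T_{i+1}/T_1$ disjoint sets $B$ such that:

- both $|h(B)|$ and $\|h|_B\|$ are at most $e^{-c_iL}$, for a constant $c_i>0$;
- if $i\ge1$, then $B$ contains a square of half-side $e^{-O(T_i)}$ centred at $\theta_\tau$, for an admissible $\tau$ of length $i$.

For $i=0$, take the whole plane. Assume the claim for some $i<d$, and write $T=T_{i+1}$. At least half of the sets contain $O(L/T)$ atoms of $h$. Since $T\ge L^{2^{-d}}$, Theorem 2 applies to each such $h|_B$, with $c_iL$ in place of $L$. The enlargement is at most $\delta=e^{-c'T}$, for a constant $c'>0$.

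Extend the corresponding $\tau$ by each attainable $\tau_{i+1}\in[aT,2aT]$, where $a>0$ is a small constant. There are $\gtrsim T$ such values, because $\tau_i=o(T)$. Since $\Delta(w_{i+1})\ne0$, the new points are at mutual distance $\gtrsim\gamma^{4aT}$ in the maximum norm. For small $a$, this exceeds $5\delta$.

Apply Theorem 2 to the squares of half-side $\delta$ about the new points. The enlarged rectangles are disjoint. They lie within $O(\gamma^{aT}+\delta)$ of $\theta_\tau$. They are therefore contained in $B$, because $T_i=o(T)$ when $i\ge1$. Their total number is $\gtrsim T^2/T_1=T_{i+2}/T_1$, which proves the claim.

For $i=d$ we obtain $\gtrsim L/T_1$ disjoint rectangles. Each contains a point $\theta_\tau$ that was kept as an atom of $g^*$. The mass of this atom is at least the probability of a walk of length $O(T_d)=O(\sqrt L)$. Hence

$$g(B)\ge e^{-O(\sqrt L)}-e^{-c_dL}>0.$$

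So $g$ has $\gtrsim L/T_1=L^{1-2^{-d}}$ atoms. □

### A.8 Proof of the lower bounds in cases 2 and 3

Fix a state $x$ in a location class in case 2, or in a scale class in case 3. Call the mean the *active* coordinate in case 2, and the variance in case 3.

**Two cycles.** There are closed walks $u_0,u_1$ at $x$ whose maps have fixed points with different active coordinates. Suppose instead that all closed walks at $x$ fix the same value $\zeta$ in that coordinate. Assign the value $S_w\zeta$ to a state $x'$ of the class, where $w:x'\to x$ is any walk. This does not depend on $w$: for a fixed walk $u:x\to x'$ we have $S_uS_w\zeta=\zeta$, and $S_u$ is injective. The assignment solves the system of Section 2.2, a contradiction.

Replacing $u_0,u_1$ by powers preserves their fixed points. So we may give them a common length $\ell$, as large as we wish. Put $p=\min(p_{u_0},p_{u_1})$. Let $q=\gamma^\ell$ in case 2 and $q=\gamma^{2\ell}$ in case 3.

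For a binary word $\omega=i_1\cdots i_t$, let $P_\omega$ be the image of the fixed point of $S_{u_0}$ under $S_{u_{i_1}}\cdots S_{u_{i_t}}$. It lies in the rectangle spanned by the two fixed points. Let $\zeta_\omega$ be its active coordinate, and let $b>0$ be the active distance between the fixed points. If two words differ in one of their first $k$ positions, then for small $q$,

$$|\zeta_\omega-\zeta_{\omega'}|\ge b(1-2q)q^{k-1}\ge q^k.\tag{7}$$

**Propagation of mass.** Suppose every state has a $K$-atom approximant with Kolmogorov error at most $e^{-L}$. Let $g$ be the approximant at $x$. Let $g'$ be the right side of (1), with the approximants in place of the $\nu_{x'}$. Then $h=g-g'$ has $O(K)$ atoms, $\|h\|\le2e^{-L}$, and $g'\ge p\,(S_{u_i})_\#g$ for $i=0,1$.

For a word of length $t$, let $B_\omega$ be the closed set with centre $P_\omega$ and half-width $(R+t)q^t$. It is a square in case 2 and a horizontal strip in case 3. For $t\ge1$, let $B_\omega^-$ be the concentric set of half-width $(R+t-1)q^t$. Then $S_{u_i}B_\omega\subset B^-_{i\omega}$.

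We can fix $R\ge1$, independently of $\ell$, so that $g(B_\emptyset)\ge1/2$. To see this, take an interval of $\eta^\pi(x)$-mass $0.9$. For large $R$, every Gaussian with parameters outside $B_\emptyset$ gives this interval mass at most $0.1$. Now fix $\ell$ so that (7) holds and $(R+1)q\le1/4$.

Call a nonempty word $\omega$ *good* if $|h(B')|\le e^{-L^{1/4}}$ for some set $B'$ with $B_\omega^-\subset B'\subset B_\omega$. If $i\omega$ is good, then

$$g(B_{i\omega})\ge p\,g(B_\omega)-e^{-L^{1/4}}.$$

Put $t_*=\lceil4\log L\rceil$. If all nonempty suffixes of a word $\omega$ of length $t_*$ are good, then

$$g(B_\omega)\ge p^{t_*}/2-t_*e^{-L^{1/4}}>0.$$

By (7), a point lies in at most $2(R+t_*)+1$ of the sets $B_\omega$ of this length. So if there are at least $(3/2)^{t_*}$ such words, then

$$K\ge\frac{(3/2)^{t_*}}{2(R+t_*)+1}>L.\tag{8}$$

We show that a small $K$ forces this many words, which is a contradiction. Theorems 2 and 3 are applied with $L/2$ in place of $L$.

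**Case 2.** Suppose $K\le c_0L/\log L$. Theorem 2 enlarges each $B_\omega^-$ by at most $L^{-c/c_0}$, where $c>0$ does not depend on $c_0$. For small $c_0$, this is at most $q^{t_*}$. All nonempty words of length at most $t_*$ are then good, and (8) gives the contradiction.

**Case 3.** Suppose $K\le c_0L$. Define $s\in(0,1]$ by $q^s=\sqrt{2/3}$, and take $A$ large enough to cover all the strips.

An irregular level in Theorem 3 is the centre of a closed interval, of some radius $t$, that contains more than $c(L/2)t^s$ atoms. By the Vitali covering lemma, a disjoint subfamily of these intervals covers the irregular levels after fivefold dilation. This subfamily is finite, since each interval contains an atom. Merge the dilated intervals that meet. Because $s\le1$, we obtain disjoint closed intervals $J_i$ covering the irregular levels, with

$$\sum_i|J_i|^s=O(c_0).$$

Define integers $n_i$ by $q^{n_i}\le|J_i|<q^{n_i-1}$, and put $k_i=\lceil n_i/2\rceil$. For small $c_0$, all $n_i$ are large, and

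$$\sum_i(2/3)^{k_i}\le\sum_iq^{sn_i}\le\tfrac13.\tag{9}$$

The set $B_\omega\setminus B_\omega^-$ corresponds to two variance intervals of length $q^{|\omega|}$. If both contain a regular level, then $\omega$ is good by Theorem 3. Otherwise one of them lies in some $J_i$, and we say that $J_i$ *blocks* $\omega$.

A word blocked by $J_i$ has length at least $n_i$, and its centre $\zeta_\omega$ lies within $(R+n_i)q^{n_i}$ of $J_i$. The centres of any two such words are therefore at distance at most

$$q^{n_i-1}+2(R+n_i)q^{n_i}<q^{k_i}.$$

By (7), all words blocked by $J_i$ begin with one word $f_i$ of length $k_i$. Discard the indices that block no word. If a word contains no $f_i$ as a consecutive subword, then all its nonempty suffixes are good.

Let $a_t$ count the words of length $t$ that avoid every $f_i$, with $a_0=1$ and $a_t=0$ for $t<0$. Appending a letter can create an $f_i$ only at the end, so

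$$a_{t+1}\ge2a_t-\sum_ia_{t+1-k_i}.$$

Assume inductively that $a_{j+1}\ge\frac32a_j$ for $0\le j<t$. By (9), the sum is at most $a_t\sum_i(2/3)^{k_i-1}\le a_t/2$. Hence $a_{t+1}\ge\frac32a_t$ for all $t$, and $a_{t_*}\ge(3/2)^{t_*}$. Then (8) contradicts $K\le c_0L$. □
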